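# Certifying Correlated Verifiers from Shallow Logs: Polynomial Gates, Exact Evidence Budgets, and a $4^R$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade model of Han (2026), a verifier accepts each candidate answer at a latent rate, with law $G$ on wrong answers and $H$ on correct ones. Calibration logs hold $R$ verdicts on each of $N$ answers of either kind. We ask which gate to deploy if its reliability must be *proved* from these logs, with no assumption on $G$ or $H$. (i) For $N=\infty$, the best certifiable odds multiplier over all gates is exactly a generalized eigenvalue $\Lambda_R$ of two Hankel matrices. It is approached by gates whose reliability the logs determine exactly, although they make more than $R$ calls. (ii) For regular latent laws, such gates need order $R^2$ calls. Where cascades help, they double the failure exponent of a depth-$R$ cascade. Where cascades eventually harm, they keep improving with $R$. (iii) Our main result is that finite logs certify as much as $(1+o(1))D$ exact moments. Here $D$ is the largest $m\le R$ with $\binom{2R}{R+m}/\binom{2R}{R}\ge R^\gamma/N$, for an explicit exponent $\gamma$, provided $N/R^\gamma$ outgrows every power of $\ln R$. One procedure, valid for all $G$ and $H$, attains this value, and no valid procedure exceeds it. In particular, extracting the full value of $R$ verdicts takes $4^{R+o(R)}$ instances.

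## 1 Introduction

Repeated calls to an LLM verifier are correlated, because some errors fool it almost every time. Han (2026) describes this by a latent acceptance rate and shows that $k$ all-accept gates turn prior log-odds $\ell_0$ into
$$\ell_k=\ell_0+\ln\int x^k\,dH-\ln\int x^k\,dG .$$
Deep cascades help, plateau, or harm according to the upper tails of $G$ and $H$. That work also observes that $R$ verdicts per instance identify $R$ moments, and proposes to fit the latent law and extrapolate.

A fit selects one of many laws that agree with the logs. An operator who has to guarantee a failure rate must cover all of them. That operator is also free to use a gate other than the all-accept cascade. This raises a design question: *which gate has the highest reliability that the logs can prove, and how high is it?*

Recent work bounds or estimates a *prescribed* quantity, such as pass@$k$ or majority-vote accuracy, from such logs. Its finite-sample results are sharp up to constant factors (§6). We optimize over the gate and obtain leading constants.

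1. **An exact evidence budget** (§3). With $R$ exact moments, the best certificate is the largest value of $\int q\,dH/\int q\,dG$ over nonnegative polynomials $q$ of degree at most $R$. For $R=2$ it has a closed form.
2. **The trichotomy after certification** (§4). We evaluate the budget in each of Han's three regimes, and show that order $R^2$ calls are necessary and sufficient to realize it.
3. **The effective number of moments** (§5). For finite $N$ we find the best valid certificate, including its leading constant. The converse alters $G$ only near the most informative acceptance rate. The alteration caps the performance of every gate at once and is undetectable in the logs.

In short, an optimal certificate needs no extrapolation: the gate can be chosen so that the logs already measure it.

## 2 Setup

**Gates and odds multipliers.** Candidates are drawn independently and are correct with known probability $p_0$. Each has a latent rate $x\in[0,1]$, written $\beta\sim H$ if it is correct and $\alpha\sim G$ otherwise. Given $x$, its verdicts are i.i.d. Bernoulli$(x)$. For a measure $w$ we write $w(f)=\int f\,dw$.

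A *gate* is a Borel function $\phi:[0,1]\to[0,1]$, the probability of returning a candidate of rate $x$. Every rule based on a candidate's verdicts, including sequential and randomized rules, defines a gate. The all-accept cascade is $\phi=x^k$. Retrying until a candidate passes gives reliability
$$r=\frac{p_0\Lambda}{p_0\Lambda+1-p_0},\qquad \Lambda=\Lambda(\phi;G,H)=\frac{H(\phi)}{G(\phi)},$$
with $0/0=0$. We call $\Lambda$ the *odds multiplier* and $\ln\Lambda$ the *evidence*.

**Polynomial gates.** Let $\mathcal P_m$ be the set of nonzero polynomials of degree at most $m$ that are nonnegative on $[0,1]$. Given $q\in\mathcal P_m$, make $k$ calls, count the accepts $Y$, and return the candidate with probability $q(Y/k)/\|q\|_\infty$. The normalization cancels in $\Lambda$, so we omit it. The resulting gate is the Bernstein polynomial
$$B_kq(x)=\mathbb E[q(Y/k)\mid x].$$
The $j$-th moment of $Y$ has degree at most $j$ in $x$. Hence $B_kq\in\mathcal P_m$ *for every $k$*.

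**Logs.** Each logged instance gives a count $X\sim\mathrm{Bin}(R,x)$. The law of $X$ determines, and is determined by, the first $R$ moments of the latent law. We write $G'\equiv_RG$ if two probability laws share those moments.

Throughout, $c$ and $C$ denote positive constants that may depend on $G$ and $H$, but not on $N$, $R$, or a polynomial degree.

## 3 Exact moments: the certified evidence budget

Assume that $G$ has infinite support. Then $G(q)>0$ on $\mathcal P_m$, so by compactness we can define
$$\Lambda_m=\max_{q\in\mathcal P_m}\frac{H(q)}{G(q)}\ \ge 1 .$$
We use the classical truncated moment theorem (Krein and Nudelman, 1977):

> **(M)** A linear functional on polynomials of degree at most $m$ that is nonnegative on $\mathcal P_m$ is integration against a finite nonnegative measure on $[0,1]$.

**Theorem 3.1 (Exact budget).** For every $H$ and every $R\ge1$,
$$\sup_\phi\ \inf_{G'\equiv_RG,\ H'\equiv_RH}\Lambda(\phi;G',H')=\Lambda_R .$$
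If $q$ attains $\Lambda_R$, the gates $B_kq$ approach the supremum as $k\to\infty$.

*Proof.* Since $B_kq\in\mathcal P_R$, its multiplier is the same for all admissible $(G',H')$. Since $B_kq\to q$ uniformly, this multiplier tends to $\Lambda_R$.

Conversely, $\Lambda_RG-H$ is nonnegative on $\mathcal P_R$. By (M), some measure $\nu\ge0$ has the same moments of orders $0,\dots,R$. Then $G^\star=(H+\nu)/\Lambda_R$ is a probability law with $G^\star\equiv_RG$ and $H\le\Lambda_RG^\star$. Thus $\Lambda(\phi;G^\star,H)\le\Lambda_R$ for every gate. ∎

The converse leaves $H$ unchanged, so complete knowledge of the correct answers would add nothing. By Weierstrass approximation, $\Lambda_R$ increases to the smallest $\Lambda\le\infty$ with $H\le\Lambda G$. This limit is the ceiling over all gates when both laws are known.

**Corollary 3.2 (Eigenvalue form).** Let $u$ range over $\{1,\ x(1-x)\}$ for even $R$, and over $\{x,\ 1-x\}$ for odd $R$. Then $\Lambda_R$ is the largest generalized eigenvalue, over both choices of $u$, of
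$$\big[H(ux^{i+j})\big]\quad\text{relative to}\quad\big[G(ux^{i+j})\big],\qquad 0\le i,j\le (R-\deg u)/2 .$$

*Proof.* By the Markov–Lukács theorem (Szegő, 1975, Thm. 1.21.1), each $q\in\mathcal P_R$ is a sum of two terms $up^2$ of degree at most $R$, one for each $u$. A ratio of sums is at most the larger ratio. For fixed $u$, the ratio is a Rayleigh quotient in the coefficients of $p$. ∎

**Corollary 3.3 (Two verdicts).** Let $\bar\alpha,\bar\beta$ be the means of $G,H$. Put $z=(\bar\beta-\bar\alpha)/\sqrt{\operatorname{Var}\alpha}$, $v=\operatorname{Var}\beta/\operatorname{Var}\alpha$, and $t=1+z^2+v$. Then
$$\Lambda_2=\max\Big\{\frac{t+\sqrt{t^2-4v}}2,\ \frac{\mathbb E[\beta(1-\beta)]}{\mathbb E[\alpha(1-\alpha)]}\Big\}.$$

*Proof.* In the $G$-orthonormal basis of linear polynomials, the matrix of $H$ is $\left(\begin{smallmatrix}1&z\\ z&z^2+v\end{smallmatrix}\right)$. The second term comes from $u=x(1-x)$. ∎

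Han's verdict correlation is $\rho_v=\operatorname{Var}\alpha/(\bar\alpha(1-\bar\alpha))$. As $\rho_v\to0$ with $H$ and $\bar\alpha\ne\bar\beta$ fixed, two verdicts therefore certify $\ln(1/\rho_v)+O(1)$ nats. No number of calls at deployment certifies more.

**Numerical example.** Take Han's harmful example: $p_0=1/2$, $H=\mathrm{Beta}(8,4)$, and $G$ the Beta law with $\bar\alpha=\rho_v=0.3$.

| $R$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| Reliability of the depth-$R$ cascade | 0.690 | 0.751 | 0.776 | 0 |
| Best reliability certified by $R$ moments | 0.690 | 0.769 | 0.789 | 0.856 |

The cascade peaks at $0.787$, at depth five. Three exact moments already certify more, with $q\approx x(x-0.243)^2$.

## 4 Deep logs: the trichotomy after certification

The next assumption describes the true laws at which we evaluate certificates. The certificates themselves must remain valid without it.

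**Assumption 4.1 (Regular latents).** The density of $G$ is a $\mathrm{Beta}(a,b)$ density times a positive continuous function on $[0,1]$. Moreover $dH=L\,dG$, and one of the following holds for some $A>0$.

- **(i)** $L$ is continuous on $[0,1)$, and $L(x)\sim A(1-x)^{-d}$ at $x^*=1$, where $0<d<b$.
- **(ii)** $L$ is continuous, has its unique maximum $L^*$ at $x^*=1$, and $L^*-L(x)\sim A(1-x)$ there.
- **(iii)** $L$ is continuous, has its unique maximum $L^*$ at $x^*\in(0,1)$, and $L^*-L(x)\sim A(x-x^*)^2$ there.

For $G=\mathrm{Beta}(a_\alpha,b_\alpha)$ and $H=\mathrm{Beta}(a_\beta,b_\beta)$ with $a_\beta>a_\alpha$, these are exactly Han's help, plateau, and harm regimes. In the first, $d=b_\alpha-b_\beta$.

To treat the regimes together, set $d=1$ in (ii) and (iii). Define the *score* of a multiplier by
$$V=\Lambda\ \text{ in (i)},\qquad V=\frac1{L^*-\Lambda}\ \text{ in (ii) and (iii)}.$$
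Let $V_m$ be the score of $\Lambda_m$. Let $\mathcal F$ be the set of nonzero, nonnegative Schwartz functions whose Fourier transform $\int F(t)e^{-i\omega t}dt$ is supported in $[-1,1]$. For $s>-1$ put
$$S(s,d)=\sup_{F\in\mathcal F}\frac{\int_{\mathbb R}F(t)|t|^s\,dt}{\int_{\mathbb R}F(t)|t|^{s+2d}\,dt}.$$

**Theorem 4.2 (Certified trichotomy).** Under Assumption 4.1, $V_R\sim\kappa R^{2d}$ for some $\kappa\in(0,\infty)$. Explicitly, with $j_{b-1}$ the first positive zero of the Bessel function $J_{b-1}$,
$$\begin{aligned}
\text{(i)}&\quad \Lambda_R\sim4^dA\,S(2b-2d-1,d)\,R^{2d},\\
\text{(ii)}&\quad L^*-\Lambda_R\sim A\,j_{b-1}^2/R^2,\\
\text{(iii)}&\quad L^*-\Lambda_R\sim \pi^2A\,x^*(1-x^*)/R^2 .
\end{aligned}$$
For each $\eta>0$, polynomial gates with $O_\eta(R^2)$ calls certify score $(1-\eta)V_R$. A gate that makes at most $k$ calls has score at most $Ck^d$, even at the true pair $(G,H)$.

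The proof is deferred to Appendix A.2. In regime (i), the certified failure rate is of order $R^{-2d}$, against $R^{-d}$ for the deepest cascade observed in the logs.

## 5 Finite logs: the effective number of moments

A *certifier* sees $N$ independent counts from each of $G$ and $H$. It returns a gate $\hat\phi$ and a number $\hat\Lambda$. It is *$\delta$-valid* if, for all laws $G',H'$ on $[0,1]$,
$$\mathbb P_{G',H'}\big(\Lambda(\hat\phi;G',H')\ge\hat\Lambda\big)\ge1-\delta .$$
Set $\gamma=b$, $b+2$, and $5/2$ in regimes (i), (ii), and (iii) respectively. Define
$$\lambda_m=\frac{\binom{2R}{R+m}}{\binom{2R}{R}}=\prod_{i=0}^{m-1}\frac{R-i}{R+1+i},\qquad n=\frac N{R^\gamma},\qquad D=\max\{m\le R:\lambda_m\ge1/n\}.$$

**Theorem 5.1 (Finite logs are worth $D$ moments).** Fix $\delta,\eta\in(0,1)$ and a pair $(G,H)$ satisfying Assumption 4.1. Let $R\to\infty$ with $\ln n/\ln\ln R\to\infty$.

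**(a)** Every $\delta$-valid certifier, even one that is told $H$, satisfies
$$\limsup\ \mathbb P_{G,H}\big(\hat\Lambda>\Lambda_{\lceil(1+\eta)D\rceil}\big)\le\delta .$$

**(b)** There is a $\delta$-valid certifier, depending only on $N$, $R$, and $\delta$, that returns a gate with finitely many calls and satisfies
$$\mathbb P_{G,H}\big(\hat\Lambda\ge\Lambda_{\lfloor(1-\eta)D\rfloor}\big)\to1 .$$

The proof is deferred to Appendices A.3 and A.4. The three formulas of Theorem 4.2 thus hold for finite logs, constants included, with $D$ in place of $R$.

**Corollary 5.2 (The $4^R$ threshold).** Let $I(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t)$ on $[0,1]$. In the setting of Theorem 5.1,
$$D\sim\begin{cases}\sqrt{R\ln(N/R^\gamma)}&\text{if }\ln N=o(R),\\ R\,I^{-1}(y)&\text{if }(\ln N)/R\to y\in(0,\ln4).\end{cases}$$
Moreover, $D\sim R$ if and only if $\liminf(\ln N)/R\ge\ln4$.

*Proof.* The increment $\ln(\lambda_i/\lambda_{i+1})$ increases in $i$ and lies between $\frac{2i+1}{R+1+i}$ and $\frac{2i+1}{R-i}$. Summing gives
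$$\frac{m^2}{R+m}\le-\ln\lambda_m\le\frac{m^2}{R-m+1},\qquad \frac{\lambda_m}{\lambda_l}\le e^{-(m^2-l^2)/(2R)}\quad(l\le m\le R).\tag{1}$$
This proves the first case. The rest follows from Stirling's formula, which gives $-\ln\lambda_m=R\,I(m/R)+O(\ln R)$, and from $I(1)=\ln4$. ∎

For example, take regime (i) with $N=R^p$ and $p>b$. The smallest certifiable failure rate is asymptotic to
$$\frac{1-p_0}{p_0\,\kappa}\,\big((p-b)R\ln R\big)^{-d}.$$
This beats every $R$-call gate by a factor of order at least $(\ln R)^d$, even a gate designed with full knowledge of $G$ and $H$.

The numbers $\lambda_m$ enter through a known diagonalization of the beta-binomial model (Diaconis, Khare and Saloff-Coste, 2008). Write $e_j(x)=\binom Rjx^j(1-x)^{R-j}$ and $Tf=\sum_jf(j)e_j$. The map $T$ is a bijection from functions on $\{0,\dots,R\}$ to polynomials of degree at most $R$.

**Lemma 5.3 (Noise by degree).** Let $G_0$ be any Beta law, with orthonormal polynomials $p_m$. The following hold with $C$ depending only on $G_0$.

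- **(a)** If $Tf=\phi$ has degree at most $m\le R$, then $\mathbb E_{G_0}f(X)^2\le C\,G_0(\phi^2)/\lambda_m$.
- **(b)** For every finite signed measure $\Delta$, $\ \sum_j\Delta(e_j)^2/G_0(e_j)\le C\sum_{m\le R}\lambda_m\Delta(p_m)^2$.

*Proof.* Let $G_0=\mathrm{Beta}(a',b')$. The adjoint $T^*$ is posterior expectation given $X$. It sends $x^m$ to $(a'+X)_m/(a'+b'+R)_m$, in rising factorials. So the self-adjoint operator $TT^*$ does not raise degrees, and $p_m$ is an eigenfunction. Comparing leading coefficients gives the eigenvalue
$$\lambda'_m=\prod_{i<m}\frac{R-i}{R+a'+b'+i}.$$
The logarithm of each factor differs from that of the corresponding factor of $\lambda_m$ by at most $|a'+b'-1|/R$. Hence $\lambda_m'\asymp\lambda_m$ uniformly in $m\le R$.

The functions $f_m=T^*p_m/\sqrt{\lambda_m'}$, $0\le m\le R$, form an orthonormal basis for the law of $X$, and $Tf_m=\sqrt{\lambda_m'}\,p_m$. Apply Parseval's identity to $f$ for (a), and to $j\mapsto\Delta(e_j)/G_0(e_j)$ for (b). ∎

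## 6 Related work

**Cascades and gate selection.** The model, the cascade trichotomy, and the calibration protocol are from Han (2026). Dorner et al. (2025) characterize rejection sampling by the verifier's ROC curve and show that low-compute performance does not determine high-compute performance. Pollanen (2026) certifies a shortlist of release gates from their directly observed pass rates. Our optimum ranges over all gates, including those too deep to replay on the logs.

**Moment bounds for a fixed rule.** Liu (2026) gives sharp two-moment bounds for majority voting, and Singh and Singh (2026) give the identified interval for pass@$k$. Magesh et al. (2022) study minimax error probabilities of tests under moment constraints. Theorem 3.1 uses classical moment duality, as the first two works do. Its special case $H=\delta_1$ is the Markov–Krein bound on the mass at an endpoint.

**Rates from binomial counts.** This is the closest work. Zhang, Wen and Chen (2026) prove that pass@$k$ is consistently estimable exactly when $k=o(\min\{R^2,R\ln N\})$. Lin, He, Liang and Chen (2026), building on work they credit to Zhang and Amini, obtain minimax rates and universally valid intervals for threshold metrics at the same resolution. The scales $R^2$ and $R\ln N$, the use of binomial singular values, and localized perturbations with vanishing moments all appear in that line of work. Its results concern prescribed linear functionals and are worst-case up to constants; Lin et al. list sharp constants for their problem as open. Theorem 5.1 concerns a ratio optimized over gates, holds at each regular pair $(G,H)$, and determines the constant.

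**Extremal polynomials.** For polynomial $L$, the numbers $\Lambda_m$ are a form of Lasserre's (2011) measure-based bounds. De Klerk and Laurent (2018) derive the order $m^{-2}$ for linear objectives from Jacobi zeros. The factor $\pi^2$ is familiar from extreme Toeplitz eigenvalues (Kac, Murdock and Szegő, 1953). Passing from polynomial to band-limited extremal problems is a standard method (Ganzburg, 2020), and constants of the type $S(s,d)$ are studied by Carneiro et al. (2023). We claim no new method for the asymptotics in Theorem 4.2, and prove them in the form that Theorem 5.1 needs.

## 7 Limitations and outlook

(1) Validity requires conditionally i.i.d. verdicts and the same candidate population at calibration and deployment. (2) We optimize precision. The optimal gates may reject most candidates and need not be monotone in the number of accepts, so a throughput constraint would change the answer. (3) Theorem 5.1 is asymptotic and does not cover $N\lesssim R^\gamma$. Its certifier is designed for the proof rather than for small samples. (4) The table in §3 evaluates formulas at exact moments; we report no experiments.

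## Appendix A: Deferred proofs

### A.1 Notation and localized gates

Put $x=\cos^2(\theta/2)$ with $\theta\in[0,\pi]$. Polynomials of degree $m$ in $x$ are exactly the even trigonometric polynomials of degree $m$, and we use one letter for both. Let $\theta_0$ be the angle of $x^*$, and let $\xi=|\theta-\theta_0|$. The score of a gate is $w_1(\phi)/w_2(\phi)$, with the following data.

| Regime | $w_1$ | $w_2$ | $s$ | $c_1/c_2$ | $\mu$ | $\tau=s+2d+1$ |
|---|---|---|---|---|---|---|
| (i) | $H$ | $G$ | $2b-2d-1$ | $4^dA$ | $2b$ | $2b$ |
| (ii) | $G$ | $L^*G-H$ | $2b-1$ | $4/A$ | $2b$ | $2b+2$ |
| (iii) | $G$ | $L^*G-H$ | $0$ | $1/(Ax^*(1-x^*))$ | $1$ | $3$ |

Since $|dx/d\theta|=\sqrt{x(1-x)}$, the densities in $\theta$ satisfy
$$w_1\sim c_1\xi^s,\quad w_2\sim c_2\xi^{s+2d}\quad(\xi\to0),\qquad \xi^{2d}w_1\le Cw_2,\qquad w_2(E)\ge c|E|^C\tag{2}$$
for all intervals $E\subset[0,\pi]$. Near $\theta_0$, the density of $G$ is of order $\xi^{\mu-1}$. In every regime $\gamma=\tau-\mu/2$.

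We repeatedly use one elementary estimate. If a finite measure $w$ has density $O(\xi^{p-1})$ near $\theta_0$, and $M>p>0$, then
$$w\big((1+m\xi)^{-M}\big)=O(m^{-p}).\tag{3}$$

For $F\in\mathcal F$, positive integers $K,m$, and $\vartheta\in[0,\pi]$, define
$$q(\theta)=\sum_{j\in\mathbb Z}\sum_\pm F\big(m(\pm\theta-\vartheta+2\pi j)\big),\qquad \phi_{F,K,m,\vartheta}=B_{Km^2}\,q.$$

**Lemma A.1.** The gate $\phi=\phi_{F,K,m,\vartheta}$ lies in $\mathcal P_m$. Fix $F$ and $K$, and let $m\to\infty$ with $m|\vartheta-\theta_0|\to0$. Then $\phi\le C_{F,M}(1+m\xi)^{-M}$ for every $M$, and
$$\begin{aligned}m^{s+1}w_1(\phi)&=c_1\textstyle\int F|t|^s+O_F(K^{-1/2})+o(1),\\ m^\tau w_2(\phi)&=c_2\textstyle\int F|t|^{s+2d}+O_F(K^{-1/2})+o(1).\end{aligned}$$

*Proof.* The function $q$ is even and nonnegative. By Poisson summation, its Fourier coefficients vanish beyond frequency $m$. So $q$, and hence $\phi$, lies in $\mathcal P_m$.

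Each point $\pm\vartheta+2\pi j$ is at distance at least $|\theta-\vartheta|$ from $\theta\in[0,\pi]$. Therefore
$$q+|q'|/m\le C_{F,M}(1+m\xi)^{-M}.$$
Also, $q(\theta_0+t/m)$ tends to $F(t)$ if $\theta_0>0$, and to $F(t)+F(-t)$ if $\theta_0=0$. In the latter case $t$ ranges over $[0,\infty)$. Dominated convergence gives both formulas for $q$, without the $K$ term.

To pass to $\phi$, let $k=Km^2$ and let $\hat\theta$ be the angle of $Y/k$. Two Bernoulli laws at angular distance $t$ have Hellinger affinity $\cos(t/2)$. Their KL divergence is thus at least $-2\ln\cos(t/2)\ge t^2/4$. By Chernoff's bound, $Z=m|\hat\theta-\theta|$ satisfies $\mathbb P(Z\ge t)\le2e^{-Kt^2/4}$. The derivative bound now gives
$$|\phi-q|\le C_{F,M}(1+m\xi)^{-M}\,\mathbb E[Z(1+Z)^M]\le C'_{F,M}K^{-1/2}(1+m\xi)^{-M}.$$
Apply (3). ∎

### A.2 Theorem 4.2 (certified trichotomy)

We first show, using only (2), that $V_m\sim\kappa m^{2d}$ with $\kappa=(c_1/c_2)S$ and $S=S(s,d)$. We use Bernstein's inequality: a bounded function with spectrum in $[-\Omega,\Omega]$ satisfies $\|f'\|_\infty\le\Omega\|f\|_\infty$.

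*A cutoff.* Let $\psi_0$ be the squared Fourier transform of an even, nonnegative, smooth bump. Choose the bump so that $\psi_0(0)=1$ and the spectrum of $\psi_0$ lies in $[-1/\lceil d\rceil,1/\lceil d\rceil]$. Then $\psi=1-(1-\psi_0)^{\lceil d\rceil}$ is an even member of $\mathcal F$, with $0\le\psi\le1$ and $1-\psi(t)\le C|t|^{2d}$.

*Finiteness of $S$.* For $F\in\mathcal F$, let $W=\|F\psi\|_\infty$. By Bernstein's inequality, $F\psi\ge W/2$ on an interval of length $1/2$. At least half of this interval lies in $\{|t|\ge1/8\}$, where $\psi\le C|t|^{s+2d}$. Hence $W\le C\int F|t|^{s+2d}$. Choose $t_0>0$ with $\psi\ge1/2$ on $[-t_0,t_0]$. Then $\int F|t|^s\le CW+t_0^{-2d}\int F|t|^{s+2d}$, so $S<\infty$.

*Lower bound.* In Lemma A.1, take $\vartheta=\theta_0$, a nearly extremal $F$, and a large fixed $K$. This gives $\liminf V_m/m^{2d}\ge\kappa$, using gates with $Km^2$ calls.

*Upper bound.* Fix $\epsilon>0$. Choose a small $\xi_0>0$ such that both equivalences in (2) hold within a factor $1+\epsilon$ for $\xi\le\xi_0$. Given $q\in\mathcal P_m$, put $F(t)=q(\theta_0+t)\psi(\epsilon mt)$. Its spectrum lies in $[-(1+\epsilon)m,(1+\epsilon)m]$, so rescaling gives
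$$\int F|t|^s\le S\,((1+\epsilon)m)^{2d}\int F|t|^{s+2d}.\tag{4}$$

Let $\iota=1/2$ if $\theta_0=0$, in which case $F$ is even, and let $\iota=1$ otherwise. Split $w_1(q)$ using the cutoff $\psi(\epsilon m\xi)$. By (2), the part weighted by $1-\psi$ is at most $C(\epsilon m)^{2d}w_2(q)$. The remaining part on $\{\xi>\xi_0\}$ is at most $C\xi_0^{-2d}w_2(q)$. Hence
$$w_1(q)\le(1+\epsilon)\,\iota c_1\int F|t|^s+C\big((\epsilon m)^{2d}+\xi_0^{-2d}\big)w_2(q).\tag{5}$$

By Bernstein's inequality, $q\ge\|q\|_\infty/2$ on an interval of length $1/(2m)$ in $[0,\pi]$. So (2) gives $\|q\|_\infty\le Cm^Cw_2(q)$. Since $\psi$ decays faster than any power, the region $|t|>\xi_0$ contributes $o(1)\,w_2(q)$ to $\int F|t|^{s+2d}$, uniformly in $q$. Therefore
$$\iota c_2\int F|t|^{s+2d}\le(1+\epsilon+o(1))\,w_2(q).\tag{6}$$
Combining (4)–(6) gives $\limsup V_m/m^{2d}\le(1+\epsilon)^{2d+2}\kappa+C\epsilon^{2d}$. Let $\epsilon\to0$.

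*Constants for $d=1$.* Apply the result just proved to $w_1=\mathrm{Beta}(1,b)$ and $w_2=(1-x)w_1$. This pair satisfies (2) with $s=2b-1$, $d=1$, and $c_1/c_2=4$.

Gauss quadrature for $w_1$ with $m+1$ nodes is exact through degree $2m+1$. So $w_2(q)\ge(1-x_{\max})w_1(q)$ on $\mathcal P_{2m}$, where $x_{\max}$ is the largest node. The squared Lagrange polynomial of that node gives equality. The angle of $x_{\max}$ is asymptotic to $j_{b-1}/m$ (Szegő, 1975, Thm. 8.1.2), so $V_{2m}\sim(2m)^2/j_{b-1}^2$ for this pair.

It follows that $S(2b-1,1)=1/(4j_{b-1}^2)$. Taking $b=1/2$ gives $S(0,1)=1/\pi^2$. The table now yields the three formulas.

*Gates with at most $k$ calls.* Such a gate is a nonnegative combination of the functions $x^j(1-x)^{k-j}$, so it suffices to bound their scores. Under $\mathrm{Beta}(a+j,b+k-j)$, with mean $\bar x$, we have uniformly in $j$:

- in (i), $\mathbb E(1-x)^{-d}=\dfrac{\Gamma(b-d+k-j)\,\Gamma(a+b+k)}{\Gamma(b+k-j)\,\Gamma(a+b-d+k)}\le Ck^d$;
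- in (ii), $\mathbb E(1-x)\ge b/(a+b+k)$;
- in (iii), $\mathbb E(x-x^*)^2=(\bar x-x^*)^2+\dfrac{\bar x(1-\bar x)}{a+b+k+1}\ge c/k$.

Since $G$ is comparable to $\mathrm{Beta}(a,b)$, each score is at most $Ck^d$. ∎

### A.3 Theorem 5.1(a) (no certifier does better)

Since $n\to\infty$, (1) gives
$$D^2/R\to\infty,\qquad D^2\le2R\ln n.\tag{7}$$
We construct a law $G'$ under which no gate exceeds the stated bound, and which the logs cannot distinguish from $G$.

*Step 1: a weight.* Let $p_m$ be orthonormal for $\mathrm{Beta}(a,b)$. The Jacobi estimate (Szegő, 1975, Thm. 7.32.2) gives, for $m\ge1$,
$$|p_m|\le C(\theta+1/m)^{1/2-b}(\pi-\theta+1/m)^{1/2-a}.$$
Hence there is an integer $J$ with $|p_m|\le Cm^{(\mu-1)/2}(1+m\xi)^{2J}$ on $[0,\pi]$.

Let $z=1-x$ in (i) and (ii), and $z=(x-x^*)^2$ in (iii). Then $z\asymp\xi^2$. The polynomial $\omega=(1+D^2z)^J$ has degree at most $2J$, and
$$|p_m|\le Cm^{(\mu-1)/2}(m/D)^{2J}\,\omega\qquad(m>D).\tag{8}$$

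*Step 2: a polynomial cutoff.* Fix an integer $M$ with $2M>2J+\tau$. For small $\epsilon>0$, put $h=\lfloor\epsilon D\rfloor$ and
$$v(t)=\Big(\frac{\sin(ht/2)}{h\sin(t/2)}\Big)^{2M},\qquad u=1-\big[(1-v(\theta-\theta_0))(1-v(\theta+\theta_0))\big]^{\lceil d\rceil}.$$
The function $v$ is an even trigonometric polynomial of degree at most $Mh$. It satisfies $0\le v\le1$, $1-v(t)\le C(ht)^2$, and $v(t)\le C(1+h\operatorname{dist}(t,2\pi\mathbb Z))^{-2M}$. Thus $u$ is a polynomial in $x$ of degree at most $Ch$. Using (2),
$$0\le u\le1,\qquad u\le C(1+h\xi)^{-2M},\qquad(1-u)w_1\le C_1h^{2d}w_2.\tag{9}$$
These constants do not depend on $\epsilon$.

*Step 3: the alternative law.* Set
$$D'=D+\deg u+2J,\qquad V=V_{D'},\qquad V'=V+C_1h^{2d}.$$
The signed measure $\zeta=Vw_2-w_1$ is nonnegative on $\mathcal P_{D'}$. By (M), some $\nu\ge0$ has the same moments through order $D'$. Define
$$\Delta=u\,(\nu-\zeta)/V'.$$
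Then $\Delta$ annihilates all polynomials of degree at most $D$, and in particular has total mass zero. By (9),
$$V'(w_2+\Delta)-w_1=u\nu+V(1-u)w_2+\big[(V'-V)w_2-(1-u)w_1\big]\ \ge0 .\tag{10}$$

Let $\Lambda'\ge1$ be the multiplier with score $V'$. Put $G'=G+\Delta$ in (i), and $G'=G+\Delta/\Lambda'$ in (ii) and (iii). In each regime, (10) says that $H\le\Lambda'G'$. So $G'$ is a probability law, and every gate has $\Lambda(\phi;G',H)\le\Lambda'$.

Theorem 4.2 gives
$$V'\le\big(\kappa(1+C\epsilon)^{2d}+C_1\epsilon^{2d}+o(1)\big)D^{2d}.$$
Fix $\epsilon$ so small that $\Lambda'\le\Lambda_{\lceil(1+\eta)D\rceil}$ for large $R$. From here on, constants may depend on $\epsilon$.

*Step 4: indistinguishability.* The polynomial $u\omega$ has degree at most $D'$, so $\nu(u\omega)=\zeta(u\omega)$. By (3) and (9),
$$|\Delta|(\omega)\le\frac{(\nu+Vw_2+w_1)(u\omega)}{V'}=\frac{2V}{V'}\,w_2(u\omega)\le CD^{-\tau}.\tag{11}$$

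Let $\chi^2$ be the chi-squared divergence of the count law under $G'$ from that under $G$. It is zero if $D=R$. Otherwise $\lambda_{D+1}<1/n$. Since $G\ge c\,\mathrm{Beta}(a,b)$, Lemma 5.3(b) together with (8), (11), and (1) gives
$$\chi^2\le\frac{CD^{-2\tau}}n\sum_{m>D}m^{\mu-1}\Big(\frac mD\Big)^{4J}e^{-(m^2-(D+1)^2)/(2R)}\le\frac{CD^{\mu-2\tau}}n .$$
The last inequality uses $2R\le D^2$, from (7). Since $2\tau-\mu=2\gamma$,
$$N\chi^2\le C(R/D^2)^\gamma\to0 .$$

The divergence for $N$ counts is $(1+\chi^2)^N-1\to0$. So the laws of the logs under $(G,H)$ and $(G',H)$ differ by $o(1)$ in total variation. Validity at $(G',H)$ forces $\mathbb P_{G',H}(\hat\Lambda>\Lambda')\le\delta$, and the claim follows. ∎

### A.4 Theorem 5.1(b) (an optimal certifier)

*The procedure.* Choose a countable subset of $\mathcal F$ that is dense in the Schwartz topology. Enumerate all pairs $(F_i,K_i)$ of a member of this subset and a positive integer. Consider the gates $\phi_{F_i,K_i,m,\vartheta}$ with
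$$1\le i,m\le R,\qquad\vartheta\in\{\pi j/R^2:0\le j\le R^2\}.$$
There are at most $2R^4$ of them. For each, let $f=T^{-1}\phi$. Then $f(X)$ is unbiased for the integral of $\phi$ under any latent law.

Let $\bar f$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of $f(X)$ in one of the two samples. Put
$$y=\ln\frac{8R^4}\delta,\qquad W=\sqrt{\frac{2\hat\sigma^2y}N}+\frac{14\|f\|_\infty y}{3(N-1)}.$$
The empirical Bernstein inequality (Maurer and Pontil, 2009, Thm. 4) says that each one-sided bound $\pm(\mathbb Ef-\bar f)\le W$ fails with probability at most $\delta/(4R^4)$.

Let $\overline G=\bar f+W$ on the wrong answers and $\underline H=\bar f-W$ on the correct ones. Among gates for which both are positive, return the one maximizing $\hat\Lambda=\underline H/\overline G$. If there is none, return $\hat\phi=1$ and $\hat\Lambda=1$. A union bound proves $\delta$-validity for all laws.

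*A good gate on the list.* Take $m=\lfloor(1-\eta/2)D\rfloor$ and the grid point $\vartheta$ nearest to $\theta_0$. By Lemma A.1, there is a fixed index $i$ whose gate $\phi$ satisfies
$$w_1(\phi)\asymp m^{-s-1},\qquad w_2(\phi)\asymp m^{-\tau},\qquad\liminf\frac{w_1(\phi)}{D^{2d}\,w_2(\phi)}>\kappa(1-\eta)^{2d}.\tag{12}$$
Since $-\ln\lambda_m$ is convex in $m$ and vanishes at $0$, we have $\lambda_m\ge\lambda_D^{1-\eta/2}\ge n^{-1+\eta/2}$. By (7) and the growth condition on $n$,
$$\varepsilon_R^2:=\frac{m^{2\gamma}\ln R}{N\lambda_m}\le\frac{(2\ln n)^\gamma\ln R}{n^{\eta/2}}\to0 .$$

*The variance term.* Lemmas 5.3(a) and A.1, with (3), give $\mathbb E_Gf^2\le Cm^{-\mu}/\lambda_m$. As $y=O(\ln R)$ and $\gamma+\mu/2=\tau$,
$$\sqrt{y\,\mathbb E_Gf^2/N}\le C\varepsilon_Rm^{-\tau}.$$

*The range term.* Apply Lemma 5.3(a) to the uniform latent law, under which $X$ is uniform on $\{0,\dots,R\}$. This gives $\|f\|_\infty^2\le CR\lambda_m^{-1}\int_0^1\phi^2\,dx$. By (3), the integral is $O(m^{-2})$ in (i) and (ii), and $O(m^{-1})$ in (iii). For large $R$ we have $R\le m^2$. So in every regime $\|f\|_\infty\le Cm^{\tau-\mu}/\lambda_m$, and
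$$y\|f\|_\infty/N\le C\varepsilon_R^2m^{-\tau}.$$

*Conclusion.* Chebyshev's inequality for $\bar f$ and Markov's inequality for $\hat\sigma^2$ now give $\overline G=G(\phi)+o_P(m^{-\tau})$.

In (ii) and (iii) we have $H\le L^*G$, so likewise $\underline H=H(\phi)+o_P(m^{-\tau})$. Therefore
$$L^*-\frac{\underline H}{\overline G}=\frac{w_2(\phi)+o_P(m^{-\tau})}{w_1(\phi)+o_P(m^{-\tau})}=(1+o_P(1))\frac{w_2(\phi)}{w_1(\phi)}.$$

In (i) we have $H\le C\,\mathrm{Beta}(a,b-d)$, so Lemma 5.3(a) gives $\mathbb E_Hf^2\le Cm^{-2(b-d)}/\lambda_m$. The error of $\underline H$ is then $O_P(\varepsilon_Rm^{-(2b-d)})$, which is negligible against $H(\phi)\asymp m^{-2(b-d)}$. Hence $\underline H/\overline G=(1+o_P(1))\,w_1(\phi)/w_2(\phi)$.

In each regime, both bounds are positive with probability tending to one. By (12) and Theorem 4.2, the score certified for $\phi$ exceeds $V_{\lfloor(1-\eta)D\rfloor}$ with probability tending to one. The returned certificate is at least as large. ∎
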